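\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[nocompress]{cite}
\usepackage{amsmath,amssymb,amsthm}

\def\xv{{\mathbf x}}
\def\yv{{\mathbf y}}
\def\zv{{\mathbf z}}
\def\uv{{\mathbf u}}
\def\vv{{\mathbf v}}
\def\wv{{\mathbf w}}
\def\av{{\mathbf a}}
\def\bv{{\mathbf b}}
\def\cv{{\mathbf c}}
\def\ev{{\mathbf e}}
\def\fv{{\mathbf f}}
\def\hv{{\mathbf h}}
\def\pv{{\mathbf p}}
\def\qv{{\mathbf q}}
\def\rv{{\mathbf r}}
\def\one{{\mathbf 1}}
\def\zero{{\mathbf 0}}
\def\Jm{{\mathbf J}}
\def\Gm{{\mathbf G}}
\def\Hm{{\mathbf H}}
\def\Bm{{\mathbf B}}
\def\Qm{{\mathbf Q}}
\def\Id{{\mathbf I}}
\def\R{{\mathbb R}}
\def\Sc{{\mathcal S}}
\def\D{{\mathcal D}}
\def\I{{\mathcal I}}
\def\RM{{\mathcal R}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\begin{document}

\title{A Short Proof of the Frobenius Criterion \\ for Decoupling Global Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

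\IEEEtitleabstractindextext{%
\begin{abstract}
We give a short proof of the criterion of Mart\'inez-Enr\'iquez, Gonz\'alez and Portilla that links the decoupling of features to the Frobenius condition on their gradients. The normalization is defined by one explicit differential equation, and a single orthogonality argument gives both its invariance and its rank. The proof uses neither the Frobenius theorem, nor commuting vector fields, nor the inverse function theorem. Read literally, the original statement fails in both directions, as two examples show. We prove it for mappings of maximal rank, defined off a lower-dimensional set, and on the whole domain whenever the original construction is well defined. We also obtain global normalizations for the first three sample moments and for second-order moments at the output of a filter bank.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

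\IEEEraisesectionheading{\section{Introduction}\label{sec:intro}}

\IEEEPARstart{F}{eatures} measured on a signal can depend on each other for purely algebraic reasons. A sample with a large skewness, for instance, cannot have a small kurtosis, whatever its origin. Mart\'inez-Enr\'iquez, Gonz\'alez and Portilla~\cite{MGP} remove this coupling by \emph{normalization}. The signal is moved along the gradients of some features until these take prescribed values, and further features are measured on the result. The central theoretical statement of~\cite{MGP} is its Proposition~2.2: a mapping insensitive to all those gradients exists if and only if they satisfy the Frobenius condition. Propositions~2.3 and~2.4 there construct the mapping and list its properties.

The argument in~\cite{MGP} quotes the Frobenius theorem to foliate the domain, and intersects each leaf with a level set of the features. To make it self-contained, one could insert a short proof of that theorem~\cite{ChernWolfson,Lundell}. Following~\cite{Lundell}, one replaces the gradients by commuting fields and builds coordinates that straighten them. One must then solve for the intersection by the implicit function theorem, and compute the rank of the resulting mapping.

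Here we show that all these steps can be omitted. Suppose that a mapping moves each point along the gradients and ends on a fixed level set. The Frobenius condition makes its Jacobian preserve the span of the gradients. The fixed level set makes the image of the Jacobian orthogonal to that span. So the Jacobian annihilates the span.

The ingredients are classical. The first half of our Lemma~\ref{lem:key}, which we prove in full, is the invariance of an involutive distribution under its own flows; see Hermann~\cite{Hermann} and, closest to our formulation, Piccione and Tausk~\cite[Lemma~2.3]{PT}. The latter use it to build leaves by integrating outwards from a point, as in the radial proof of the Frobenius theorem~\cite[10.9.4]{Dieudonne}. Flows that contract onto a transversal are used by Bursztyn, Lima and Meinrenken~\cite{BLM} and, in codimension one, by Hosoya~\cite{Hosoya}. Our differential equation is a finite-time form of Tanabe's continuous Newton method~\cite{Tanabe}. Shamir and Yomdin~\cite{SY} related such pseudo-inverse motions to Lie brackets in robotics. Our contribution is the shortcut described above, which needs no leaves, charts or normal forms.

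Some care is needed with the statement. As printed, Proposition~2.2 of~\cite{MGP} asks only for a \emph{non-constant} mapping, defined on the \emph{whole} domain. In that form both implications are false (Appendix~\ref{app:examples}). The construction in~\cite{MGP}, however, aims at a mapping of maximal rank, defined off a lower-dimensional set. For such mappings we prove the equivalence with no additional hypothesis. We also prove all the properties in Proposition~2.4 of~\cite{MGP} whenever the mapping considered there is well defined. Proposition~2.3 of~\cite{MGP} asserts that it always is, and this too is false in general.

Section~\ref{sec:main} states the criterion and constructs the normalization. Section~\ref{sec:cases} treats the two families of features studied in~\cite{MGP}, and Section~\ref{sec:conclusion} concludes. The few lines proving necessity are in Appendix~\ref{app:necessity}, and the counterexamples in Appendix~\ref{app:examples}.

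\section{Decoupling by Transport along Gradients}
\label{sec:main}

\subsection{Preliminary Concepts}

\subsubsection{Features and their gradients}

Let $\Omega\subset\R^N$ be open, and let $\Sc=\{f_1,\dots,f_M\}$, $1\le M<N$, be a set of real $C^2$ functions on $\Omega$, the \emph{features}. We write $\fv=(f_1,\dots,f_M)$, denote by $\Hm_i$ the Hessian of $f_i$, and set
\[
\Gm=[\nabla f_1\ \cdots\ \nabla f_M],\qquad \D(\xv)=\Gm(\xv)\,\R^M .
\]
The two conditions of~\cite{MGP} are:
\begin{itemize}
\item[C1.] The columns of $\Gm$ are linearly independent throughout $\Omega$.
\item[C2.] (Frobenius condition.) For all $i,j$, and throughout $\Omega$,
\[
[\nabla f_i,\nabla f_j]:=\Hm_j\nabla f_i-\Hm_i\nabla f_j\in\D .
\]
\end{itemize}
Condition C1 is a standing assumption. It implies that a continuous vector function with values in $\D$ has continuous coefficients in the basis of gradients: they are obtained by applying $(\Gm^T\Gm)^{-1}\Gm^T$.

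\subsubsection{Invariant mappings and normalizations}

A differentiable mapping $\yv_\Sc$ from an open subset of $\Omega$ into $\Omega$ is \emph{invariant} if its Jacobian satisfies $\Jm_{\yv_\Sc}\nabla f_i=\zero$ for all $i$. Such a mapping decouples any differentiable feature $g$ from $\Sc$, because
\[
\nabla(g\circ\yv_\Sc)\cdot\nabla f_i=\nabla g(\yv_\Sc)^T\,\Jm_{\yv_\Sc}\nabla f_i=0 .
\]
It is \emph{non-degenerate} if its Jacobian has everywhere the largest possible rank, $N-M$. Together, the two properties say that
\[
\ker\Jm_{\yv_\Sc}(\xv)=\D(\xv).
\]

For $\vv\in\fv(\Omega)$, the \emph{reference manifold} is $\RM(\vv)=\fv^{-1}(\vv)$. A \emph{normalization} on an open set $U\subset\Omega$ is a continuous mapping $U\to U\cap\RM(\vv)$ that fixes every point of $U\cap\RM(\vv)$.

A \emph{gradient path} is a $C^1$ curve $\gamma:[0,1]\to\Omega$ with $\dot\gamma\in\D(\gamma)$. Let $\I(\xv)$ be the set of endpoints of gradient paths starting at $\xv$. Paths can be reversed, and concatenated after slowing down to rest at the junction, so the sets $\I(\xv)$ partition $\Omega$. Under C2 they are the invariance submanifolds of~\cite{MGP}, but we never need to know that they are manifolds.

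\subsubsection{Transports}

Let $V\subset\Omega$ be open. Let $\av(t,\yv,\xv)\in\R^M$ be continuous on $[0,1]\times\Omega\times V$, together with its first derivatives in $\yv$ and $\xv$. Consider
\begin{equation}\label{eq:transport}
\dot\yv=\Gm(\yv)\,\av(t,\yv,\xv),\qquad \yv(0)=\xv .
\end{equation}
We call the mapping $\xv\mapsto\yv(1)$, and any finite composition of such mappings, a \emph{transport}.

Besides local existence and uniqueness, we use two textbook facts on differential equations~\cite[Chapters IV and V]{Hartman}:
\begin{itemize}
\item The set of $\xv$ for which the solution of~\eqref{eq:transport} exists on $[0,1]$ is open. On it the solution is $C^1$ in $\xv$, and its derivative solves the equation obtained by differentiating~\eqref{eq:transport}.
\item A linear system with continuous coefficients on $[0,1]$ has exactly one solution on $[0,1]$ with a given value at a given time.
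\end{itemize}

\subsection{Motivating example: normalizing the energy}

Take $f(\xv)=\|\xv\|^2$ and $T(\xv)=\xv/\|\xv\|$. Since $T$ moves points along rays, a radial perturbation of the input causes a radial perturbation of the output. Since the output stays on the unit sphere, that perturbation is also tangent to the sphere. It is therefore zero. The general proof is the same, with $\D$ in place of the radial direction.

\subsection{Decoupling from a given set of features}

\begin{thm}\label{thm:main}
Under C1, the following are equivalent.
\begin{itemize}
\item[(a)] Condition C2 holds.
\item[(b)] For every $\vv\in\fv(\Omega)$ there is a non-degenerate invariant $C^1$ normalization $\pi_\vv$ on an open set $\Omega_\vv$ containing all of $\RM(\vv)$.
\item[(c)] There is a non-degenerate invariant mapping on $\Omega\setminus Z$, for some set $Z$ that is closed in $\Omega$ and contained in countably many hypersurfaces.
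\end{itemize}
Suppose that they hold, and let $U\subset\Omega$ be an open set on which the formula of~\cite{MGP},
\begin{equation}\label{eq:source}
\hat\xv(\xv;\vv)=\I(\xv)\cap\RM(\vv)\cap U ,
\end{equation}
is well defined, i.e., gives exactly one point for each $\xv\in U$. Then:
\begin{itemize}
\item[i.] $\hat\xv(\cdot\,;\vv)$ is a non-degenerate invariant $C^1$ normalization on all of $U$.
\item[ii.] On $\RM(\vv)\cap U$ its Jacobian is the orthogonal projection onto $\D^\perp$, the tangent space of $\RM(\vv)$.
\item[iii.] $\xv=\hat\xv(\hat\xv(\xv;\vv);\fv(\xv))$, provided that~\eqref{eq:source} is also well defined for the value $\fv(\xv)$.
\end{itemize}
\end{thm}

The choices $Z=\emptyset$ and $U=\Omega$ are allowed. In~\cite{MGP}, $U$ is a connected component of the set left after removing the basins of attraction of saddle points.

We prove (a)$\Rightarrow$(b)$\Rightarrow$(c) and i--iii below, and (c)$\Rightarrow$(a) in Appendix~\ref{app:necessity}.

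\subsubsection{Transports that end on a reference manifold}

\begin{lemma}\label{lem:key}
Assume C2, and let $T$ be a transport. For every $\xv$ in its domain and every $\uv_0\in\R^N$,
\begin{equation}\label{eq:preserve}
\Jm_T(\xv)\uv_0\in\D(T(\xv))\iff\uv_0\in\D(\xv).
\end{equation}
If moreover $\fv\circ T$ is constant, then $\ker\Jm_T(\xv)=\D(\xv)$.
\end{lemma}

\begin{proof}
By the chain rule, it suffices to prove~\eqref{eq:preserve} for a single equation~\eqref{eq:transport}. Evaluate everything along the solution $\yv(t)$, and put
\[
\uv(t)=\frac{\partial\yv(t)}{\partial\xv}\,\uv_0,\qquad
L=\frac{d}{dt}-\sum_j a_j\Hm_j .
\]
Differentiating~\eqref{eq:transport} gives $L\uv=\Gm\bv$, with $\bv=(\partial_\yv\av)\uv+(\partial_\xv\av)\uv_0$. By C2,
\[
L\nabla f_i=\sum_j a_j(\Hm_i\nabla f_j-\Hm_j\nabla f_i)\in\D ,
\]
so $L\Gm=\Gm\Bm$ for a continuous matrix $\Bm(t)$. Hence every solution $\cv$ of the linear system $\dot\cv=\bv-\Bm\cv$ satisfies
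\[
L(\uv-\Gm\cv)=\Gm(\bv-\Bm\cv-\dot\cv)=\zero .
\]
If $\uv\in\D$ at some time, choose $\cv$ so that $\uv=\Gm\cv$ at that time. By uniqueness, $\uv=\Gm\cv$ at all times. Taking that time to be $0$ or $1$ proves~\eqref{eq:preserve}.

If $\fv\circ T$ is constant, the chain rule shows that $\Jm_T(\xv)\uv_0$ is orthogonal to $\D(T(\xv))$. It then belongs to $\D(T(\xv))$ exactly when it is zero, and~\eqref{eq:preserve} becomes the second claim.
\end{proof}

\subsubsection{An explicit normalization}

\begin{proof}[Proof of (a)$\Rightarrow$(b)]
Consider the following instance of~\eqref{eq:transport}, with $\Gm$ evaluated at $\yv$:
\begin{equation}\label{eq:newton}
\dot\yv=\Gm(\Gm^T\Gm)^{-1}\big(\vv-\fv(\xv)\big),\qquad\yv(0)=\xv .
\end{equation}
Let $\pi_\vv(\xv)=\yv(1)$, and let $\Omega_\vv$ be the open set where this is defined. Since $\frac{d}{dt}\fv(\yv)=\Gm^T\dot\yv=\vv-\fv(\xv)$, we have $\fv\circ\pi_\vv=\vv$. If $\fv(\xv)=\vv$ the solution is constant, so $\Omega_\vv$ contains $\RM(\vv)$ and $\pi_\vv$ fixes it pointwise. Lemma~\ref{lem:key} gives $\ker\Jm_{\pi_\vv}=\D$.
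\end{proof}

\begin{proof}[Proof of (b)$\Rightarrow$(c)]
Each $\xv$ lies in $\Omega_{\fv(\xv)}$, so $\Omega$ has a locally finite cover by open balls $B_k\subset\Omega_{\vv_k}$, $k=1,2,\dots$. Let $Z=\Omega\cap\bigcup_k\partial B_k$, which is closed in $\Omega$. Off $Z$, the least index $k$ with $\xv\in B_k$ is locally constant. Send $\xv$ to $\pi_{\vv_k}(\xv)$.
\end{proof}

The mapping $\pi_\vv$ itself always has properties ii and iii. For $\xv\in\RM(\vv)$, differentiating~\eqref{eq:newton} along the constant solution gives $\dot\uv=-\Gm(\Gm^T\Gm)^{-1}\Gm^T\uv_0$. Therefore
\begin{equation}\label{eq:projection}
\Jm_{\pi_\vv}=\Id-\Gm(\Gm^T\Gm)^{-1}\Gm^T\quad\text{on }\RM(\vv),
\end{equation}
which is the orthogonal projection onto $\D^\perp$. For any $\xv\in\Omega_\vv$, the reversed curve $\yv(1-t)$ solves~\eqref{eq:newton} with initial point $\pi_\vv(\xv)$ and reference value $\fv(\xv)$. Therefore $\pi_{\fv(\xv)}(\pi_\vv(\xv))=\xv$.

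\subsubsection{The global normalization}

\begin{proof}[Proof of i--iii]
Fix $\xv_0\in U$ and a gradient path $\gamma$ from $\xv_0$ to $\zv_0=\hat\xv(\xv_0;\vv)$. Write $\dot\gamma=\Gm(\gamma)\av(t)$, and let $\Phi$ be the transport with these coefficients $\av(t)$. Then $\Phi(\xv_0)=\zv_0$, so the transport $T=\pi_\vv\circ\Phi$ is defined near $\xv_0$, with $T(\xv_0)=\zv_0\in U$.

For $\xv$ near $\xv_0$, the point $T(\xv)$ lies in $\I(\xv)\cap\RM(\vv)\cap U$, so it equals $\hat\xv(\xv;\vv)$. Thus $\hat\xv$ is $C^1$, and Lemma~\ref{lem:key} gives $\ker\Jm_{\hat\xv}=\D$. It fixes $\RM(\vv)\cap U$ because $\xv\in\I(\xv)$. This proves i.

If $\xv_0\in\RM(\vv)$, take $\gamma$ constant. Then $T=\pi_\vv$, and ii is~\eqref{eq:projection}. Finally, iii holds because $\xv$ belongs to $\I(\hat\xv(\xv;\vv))\cap\RM(\fv(\xv))\cap U$.
\end{proof}

The lemma also gives a way to verify that~\eqref{eq:source} is well defined. Assume C2, and suppose that some transport $T$ is a normalization on all of $\Omega$. Being invariant, $T$ is constant along gradient paths. Hence any $\zv\in\I(\xv)\cap\RM(\vv)$ satisfies $\zv=T(\zv)=T(\xv)$, and
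\begin{equation}\label{eq:unique}
\I(\xv)\cap\RM(\vv)=\{T(\xv)\}.
\end{equation}
Uniqueness of the intersection, from which~\cite{MGP} deduces invariance, is here a consequence of it.

\section{Two study cases}
\label{sec:cases}

This section is not needed for Theorem~\ref{thm:main}. It shows that the two normalizations computed in~\cite{MGP} are transports defined on an explicit dense open set $\Omega\subset\R^N$. By~\eqref{eq:unique}, the global part of the theorem then applies with $U=\Omega$. The implicit function theorem is used here only to show that the integration parameters are smooth.

\subsection{Marginal Moments}

Let $f_j(\xv)=\frac1N\sum_n x_n^j$, $j=1,2,3$, with $N\ge4$ and $\vv=(0,1,0)$. Let $\Omega$ consist of the vectors whose largest and smallest entries each occur once. These have at least three distinct entries, which gives C1. With powers taken entrywise, the gradients are multiples of $\one,\xv,\xv^2$, and
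\begin{equation}\label{eq:witt}
[\xv^k,\xv^l]=(l-k)\,\xv^{k+l-1}
\end{equation}
gives C2.

Following~\cite{MGP}, center $\xv$ to obtain $\pv$, and solve $d\zv/d\tau=\zv^2$ from $\pv$:
\[
\zv(\tau)=\frac{\pv}{\one-\tau\pv},\qquad \frac1{\min\pv}<\tau<\frac1{\max\pv}.
\]
The order of the entries is preserved, so $\zv(\tau)\in\Omega$. Let $\sigma$ and $s$ be the standard deviation and skewness of $\zv$, and $\qv$ its standardization. Differentiation gives $d\qv/d\tau=\sigma\rv$, where $\rv=\qv^2-s\qv-\one$. The vector $\rv$ is orthogonal to $\one$ and $\qv$, and is nonzero because $\qv$ has at least three distinct entries. Hence
\[
\frac{ds}{d\tau}=\frac{3\sigma}{N}\,\qv^2\cdot\rv=\frac{3\sigma}{N}\|\rv\|^2>0 .
\]
At each end of the interval exactly one entry of $\zv$ diverges. So $s$ tends to $-(N-2)/\sqrt{N-1}$ at the left end, and to the opposite value at the right end. Thus $s$ has a unique zero $\tau(\pv)$, and it is smooth in $\pv$. This holds for every $\pv\in\Omega$ with entries of both signs.

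Centering, flowing for time $\tau(\pv)$, and standardizing are transports, and their composition $T$ is a normalization on $\Omega$. The \emph{orthokurtosis} $\frac1N\sum_n[T(\xv)]_n^4$ of~\cite{MGP} is therefore decoupled from the first three moments on all of $\Omega$.

For the first $M\ge4$ moments, \eqref{eq:witt} gives $[\xv^2,\xv^{M-1}]=(M-3)\xv^M$. By the Vandermonde determinant, this lies outside $\D(\xv)$ whenever $\xv$ has more than $M$ distinct entries. So C2 fails there, contrary to what is stated in~\cite[Appendix B]{MGP}.

\subsection{Second-order moments at the output of a filter bank}

With circular convolution, write
\[
f_j(\xv)=\tfrac1N\|\xv*\hv_j\|^2=\tfrac12\xv^T\Qm_j\xv .
\]
The unitary discrete Fourier transform diagonalizes all the symmetric matrices $\Qm_j$, with real eigenvalues $q_j(\xi)$. They commute, which gives C2. Assume that they are linearly independent, as C1 requires. Then C1 holds on the set $\Omega$ of vectors with no vanishing Fourier coefficient.

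Let $\xv,\wv\in\Omega$ have transforms $X,W$, and take $\vv=\fv(\wv)$. For $\av\in\R^M$ put $\lambda_\xi=\sum_j a_jq_j(\xi)$ and
\[
F(\av)=\sum_\xi\Big(\tfrac14|X(\xi)|^2e^{2\lambda_\xi}-\tfrac12|W(\xi)|^2\lambda_\xi\Big),
\]
so that
\[
\partial F/\partial a_j=f_j\big(e^{\sum_k a_k\Qm_k}\xv\big)-v_j .
\]
We now use the convexity argument familiar from log-linear models (cf.~\cite{Birch}). Each summand, as a function of $\lambda_\xi$, has positive second derivative and tends to $+\infty$ at both ends. The linear map $\av\mapsto(\lambda_\xi)$ is injective. So $F$ is coercive with positive definite Hessian, and has a unique critical point $\av(\xv)$, smooth in $\xv$. It is zero if $\fv(\xv)=\vv$. The transport $T(\xv)=e^{\sum_k a_k(\xv)\Qm_k}\xv$ is thus a normalization on all of $\Omega$.

\section{Conclusions}
\label{sec:conclusion}

Under the Frobenius condition, any transport that ends on a reference manifold is a non-degenerate invariant mapping. This one statement gives the existence of normalizations, the properties of the construction in~\cite{MGP}, and the invariance of the formulas used in its two study cases. The Frobenius condition does not guarantee that one such transport is defined on the whole domain. That has to be checked for the features at hand, as in Section~\ref{sec:cases}.

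\appendices

\section{Necessity of the Frobenius condition}
\label{app:necessity}

We use the usual description of the bracket as a derivative along a flow. It needs only first derivatives of the invariant mapping.

\begin{proof}[Proof of (c)$\Rightarrow$(a)]
Let $\yv_\Sc$ be the mapping, $\Jm$ its Jacobian, and $\xv\in\Omega\setminus Z$. Let $\phi_t$ be the local flow of $\nabla f_i$. By invariance, $\yv_\Sc\circ\phi_t=\yv_\Sc$ near $\xv$ for small $t$, and so $\Jm(\phi_t(\xv))\,\Jm_{\phi_t}(\xv)=\Jm(\xv)$. Hence
\[
\Jm(\xv)\,\Jm_{\phi_t}(\xv)^{-1}\nabla f_j(\phi_t(\xv))=(\Jm\nabla f_j)(\phi_t(\xv))=\zero .
\]
Now $\Jm_{\phi_t}=\Id+t\Hm_i+o(t)$ and $\nabla f_j\circ\phi_t=\nabla f_j+t\Hm_j\nabla f_i+o(t)$. The terms of order $t$ give, at $\xv$,
\[
\Hm_j\nabla f_i-\Hm_i\nabla f_j\in\ker\Jm=\D .
\]
The component of this vector orthogonal to $\D$ is continuous on $\Omega$ and vanishes on the dense set $\Omega\setminus Z$. It therefore vanishes on $\Omega$.
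\end{proof}

The argument for this implication in~\cite[Appendix B]{MGP} uses $\Jm^{-1}$, which does not exist because $\Jm$ annihilates the gradients.

\section{Two counterexamples to the literal statement}
\label{app:examples}

In both examples $\Omega$ is connected, and the features are real-analytic, invariant under circular shifts, and satisfy C1. They have no critical points, so the hypotheses B1 and B2 of~\cite{MGP} on extrema and saddles hold vacuously, and the exceptional set $\Lambda$ of~\cite{MGP} is empty.

\subsection{C2 does not give an invariant mapping on all of $\Omega$}

This example realizes the standard holonomy obstruction of foliation theory with gradients. Use cylindrical coordinates $(r,\theta,z)$ in $\R^3$ about the axis spanned by $(1,1,1)$, so that the shift is a rotation by $2\pi/3$. On $\Omega=\{r>0\}$ let
\[
f_1=r\cos3\psi,\quad f_2=r\sin3\psi,\quad \psi=\theta+\frac{z^2}{2r^2}.
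\]
The gradients of $f_1,f_2$ span the same plane as
\[
\nabla r=\partial_r,\qquad r^2\nabla\psi=\partial_\theta+z\,\partial_z-\frac{z^2}{r}\,\partial_r .
\]
So $\D$ is spanned by the independent commuting fields $\partial_r$ and $\partial_\theta+z\partial_z$. This gives C1 and, by the Leibniz rule for brackets, C2.

An invariant mapping $\yv_\Sc$ on $\Omega$ is constant along the flows of both fields. Going $n$ times backwards around the axis gives
\[
\yv_\Sc(r,\theta,z)=\yv_\Sc(r,\theta,e^{-2\pi n}z).
\]
Letting $n\to\infty$, and then using both flows in the plane $z=0$, we get
\[
\yv_\Sc(r,\theta,z)=\yv_\Sc(r,\theta,0)=\yv_\Sc(1,0,0).
\]
Every invariant mapping on $\Omega$ is thus constant. This refutes the ``if'' part of~\cite[Proposition~2.2]{MGP} as printed. By Theorem~\ref{thm:main}, formula~\eqref{eq:source} cannot be well defined on $U=\Omega$, so \cite[Proposition~2.3]{MGP} fails as well.

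\subsection{A non-constant invariant mapping does not give C2}

Use orthonormal Fourier coordinates $(p,q,w)\in\R\times\R\times\mathbb C$ in $\R^4$, in which the shift is $(p,q,w)\mapsto(p,-q,iw)$. On $\Omega=\{w\ne0\}$ let
\[
f_1=p,\qquad f_2=|w|+pq^2 .
\]
With $\ev_r$ the radial unit vector in the $w$-plane,
\[
\nabla f_1=\ev_p,\qquad\nabla f_2=q^2\ev_p+2pq\,\ev_q+\ev_r .
\]
Neither gradient changes the argument of $w$, so $(p,q,w)\mapsto(0,0,w/|w|)$ is a non-constant invariant mapping of $\Omega$ into itself. However, $[\nabla f_1,\nabla f_2]=2q\,\ev_q$ is not in $\D$ when $q\neq0$. This refutes the ``only if'' part as printed, and shows that non-degeneracy cannot be dropped from Theorem~\ref{thm:main}.

\end{document}
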